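# Which Rates Can a Shape Constraint Produce in the Thresholding Bandit Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the thresholding bandit problem with $K$ arms and budget $T$, Cheshire, Ménard and Carpentier (2020) found the minimax regret $\sqrt{H/T}$ with $H=K\log K$, $K$, $\log K$ and $\log\log K$, for unstructured, unimodal, monotone and concave means. We ask which other values of $H$ are possible. A *shape* is any class of continuous curves that is preserved by changes of units and by restriction to a subinterval. We prove three things.

1. Every shape defined by a condition on triples of points, as these four are, has one of these four rates or has $H=1$.
2. Every shape with boundedly many monotone pieces has $H\asymp1$, or $H\asymp K$, or $\log\log\log K\lesssim H\lesssim\log K$.
3. These two gaps are sharp. A condition on four points, the log-linear dose-response model, has $H\asymp\log\log\log K$, and all regular rates from there to $\log K$ occur.

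## 1 Introduction

A thresholding bandit (Chen et al., 2014; Locatelli et al., 2016) has $K$ arms with unknown means. The learner spends $T$ adaptive pulls and then declares which means exceed a threshold. Its regret is the largest distance to the threshold among the arms it gets wrong. When the arms are ordered, as doses are (Garivier et al., 2017), the shape of the mean curve is often known in advance.

Cheshire et al. (2020) showed that this knowledge can change the dependence on $K$ drastically. They treated four shapes with four algorithms and obtained four rates. Are these rates accidents of the examples, or are they the only possibilities? Could some shape give $H=\sqrt K$? How slowly can $H$ tend to infinity?

To answer, we keep only what the four examples share. The assumption does not depend on the units or origin of either axis, and it remains true on any subrange of the arms. We do not require the class of curves to be convex, smooth or parametric.

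**Shapes with few monotone pieces.** Earlier work studies specific classes. Monotone means lead to noisy binary search (Karp and Kleinberg, 2007; Gretta and Price, 2023). Cheshire et al. (2021) give problem dependent bounds for monotone and concave means. Classifications of all possible rates are known in other models, such as partial monitoring (Bartók et al., 2014) and universal learning (Bousquet et al., 2021), but we know of none for shape constraints.

We prove that for curves with boundedly many monotone pieces, no rate lies strictly between $1$ and $\log\log\log K$, or strictly between $\log K$ and $K$. For monotone curves there is a further gap, between $\log\log K$ and $\log K$.

**Three-point constraints.** Monotonicity, unimodality and concavity can each be checked on three points of the graph at a time. There are infinitely many other such constraints, for instance the quasisymmetry condition of Beurling and Ahlfors (1956).

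We prove that they produce no new rate except $H=1$. The rate of a three-point constraint is that of the hardest classical shape it contains.

**Rates inside the band.** The slowest unbounded rate found by Cheshire et al. (2020) is $\log\log K$. It is specific to thresholding, since maximising a bounded concave function costs no logarithm (Carpentier et al., 2026).

We prove that two familiar classes have the slower rate $\log\log\log K$, and we construct shapes that fill the band above it.

| Family of shapes | Possible $H$ in the minimax regret $\sqrt{H/T}$ |
|---|---|
| Three-point constraints | $1$; $\ \log\log K$; $\ \log K$; $\ K$; $\ K\log K$ |
| Monotone curves | $1$; from $\log\log\log K$ to $\log\log K$; $\ \log K$ |
| Boundedly many monotone pieces | $1$; from $\log\log\log K$ to $\log K$; $\ K$ |

*Table 1: The possible rates, up to constants depending on the shape.*

**Organisation of the paper.** Section 2 gives the definitions, Section 3 the rates and Section 4 the algorithms. All proofs are in the Appendix.

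## 2 Problem formulation

There are $K\ge3$ arms $0,\dots,K-1$, with distributions on $[0,1]$ and means $\mu_k$. Let $Q_k=1$ if $\mu_k\ge\tau$ and $Q_k=-1$ otherwise. After $T\ge1$ adaptive pulls, the learner outputs $\hat Q\in\{-1,1\}^K$ and suffers
$$R_T=\max\{|\mu_k-\tau|:\hat Q_k\ne Q_k\},\qquad \max\emptyset=0.$$
We fix $\tau=1/2$. The upper bounds hold for every $\tau\in[0,1]$.

**Shapes.** A *shape* is a nonempty class $\mathcal F$ of continuous real functions on $[0,1]$ such that
$$f\in\mathcal F,\quad a\ge0,\quad b\in\mathbb R,\quad 0\le u<v\le1\quad\Longrightarrow\quad \big(x\mapsto a f(u+(v-u)x)+b\big)\in\mathcal F .$$
We call this operation *zooming* on $[u,v]$.

The shape is *tame* if there is an $m$ such that, for each $f\in\mathcal F$, $[0,1]$ splits into at most $m$ intervals on which $f$ is monotone. The monotone pieces of a finite sequence are those of its linear interpolation. Sampling a function, or passing to a subsequence, does not increase their number.

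**Constraints on $q$ points.** For each $x=(x_1<\dots<x_q)$, let $\Gamma_x\subset\mathbb R^q$ be nonempty, closed, and stable under $y\mapsto ay+b\mathbf 1$ for $a\ge0$, $b\in\mathbb R$. Suppose $\Gamma_x$ is unchanged when an increasing affine map is applied to $x$. The continuous $f$ with $(f(x_1),\dots,f(x_q))\in\Gamma_x$ for all $x$ in $[0,1]$ form a *$q$-point shape*.

**Spikes, steps and equicontinuity.** Let $\mathcal S_K$ be the closure in $\mathbb R^K$ of the set of vectors $(f(k/(K-1)))_{k}$, $f\in\mathcal F$. Write $0^N$ for $N$ zeros, $\operatorname{osc}(f,J)=\max_Jf-\min_Jf$, and $\operatorname{osc}f=\operatorname{osc}(f,[0,1])$.

- $\mathcal F$ *has spikes* if, for every $N$, one of $\pm(0^N,1,0^N)$ lies in $\mathcal S_{2N+1}$.
- $\mathcal F$ *has steps* if, for every $N$, one of $\pm(0^N,1^N)$ lies in $\mathcal S_{2N}$.
- $\mathcal F$ is *equicontinuous* if $\omega(\delta)\to0$ as $\delta\to0$, where
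$$\omega(\delta)=\sup\{\operatorname{osc}(f,J): f\in\mathcal F,\ \operatorname{osc}f\le1,\ J\text{ an interval of length at most }\delta\}.$$

**Minimax expected regret.** Let $\bar R_T^*(\mathcal F,K)=\inf_\pi\sup\mathbb E R_T$. The infimum is over strategies, and the supremum is over problems with $\mu_k=f(k/(K-1))$ for some $f\in\mathcal F$. By linear interpolation, the four classes of Cheshire et al. (2020) all arise in this way from three-point shapes.

We write $H_{\mathcal F}\lesssim H(K)$ if
$$\bar R_T^*(\mathcal F,K)\le C\min\Big(1,\sqrt{H(K)/T}\Big)\qquad\text{for all }K\ge3,\ T\ge1,$$
with $C$ depending only on $\mathcal F$. We define $\gtrsim$ and $\asymp$ in the same way, and always read $H(K)$ as $\max(1,H(K))$. The *symmetries* $f\mapsto-f$ and $f\mapsto f(1-\cdot)$ do not change $\bar R_T^*$.

## 3 Minimax expected regret for tame and three-point shapes

Theorem 1, proved in Appendix B, gives the gaps.

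**Theorem 1.** *Let $\mathcal F$ be a tame shape.*

1. *If $\mathcal F$ is equicontinuous, then $H_{\mathcal F}\asymp1$.*
2. *If $\mathcal F$ has spikes, then $H_{\mathcal F}\asymp K$.*
3. *In every other case, $\log\log\log K\lesssim H_{\mathcal F}\lesssim\log K$.*
4. *Suppose all members of $\mathcal F$ are monotone. Then $H_{\mathcal F}\asymp\log K$ if $\mathcal F$ has steps, and $H_{\mathcal F}\lesssim\log\log K$ otherwise.*

The binary search rate therefore does not need monotonicity. For a tame shape, it is enough that isolated spikes are excluded. Likewise, the rate $\sqrt{K/T}$ of unimodal means holds for any bounded number of modes.

Theorem 2, proved in Appendix C, settles three-point shapes. It does not assume tameness.

**Theorem 2.** *Let $\mathcal F$ be a three-point shape. Its rate is given by the first line below that applies, where containment is up to symmetries and all functions are continuous.*

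1. *$\mathcal F$ contains all functions: $H_{\mathcal F}\asymp K\log K$.*
2. *$\mathcal F$ contains all unimodal functions: $H_{\mathcal F}\asymp K$.*
3. *$\mathcal F$ contains all nondecreasing functions: $H_{\mathcal F}\asymp\log K$.*
4. *$\mathcal F$ contains all nondecreasing concave functions: $H_{\mathcal F}\asymp\log\log K$.*
5. *Otherwise: $H_{\mathcal F}\asymp1$.*

Any strict three-point strengthening of one of these classes moves the rate down by at least a full line. For example, the nondecreasing functions with
$$f(x+2s)-f(x+s)\le100\,\big(f(x+s)-f(x)\big)\quad\text{for all }x\text{ and }s>0$$
need not be concave, yet they have $H\asymp\log\log K$. Unimodal functions that rise arbitrarily and are concave after their mode have $H\asymp\log K$. Their defining condition is that every triple is nondecreasing or concave.

Theorem 3, proved in Appendix D, shows that four points already give a new rate. Let $\mathcal L$ consist of the curves $a\log(x+c)+b$ with $a\ge0$ and $c>0$, together with the nondecreasing affine functions. This is the log-linear dose-response model (see Bretz et al., 2005), here with unknown offset $c$. Let $\mathcal R_\gamma$ consist of the continuous nondecreasing concave $f$ that are $C^2$ on $(0,1)$ and satisfy $-xf''(x)\le\gamma f'(x)$. These are the functions with relative risk aversion at most $\gamma$ (Pratt, 1964).

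**Theorem 3.** *$\mathcal L$ is a four-point shape, and $H_{\mathcal L}\asymp\log\log\log K$. Each $\mathcal R_\gamma$ is a shape, and*
$$H_{\mathcal R_\gamma}\asymp\begin{cases}1&0\le\gamma<1,\\ \log\log\log K&\gamma=1,\\ \log\log K&\gamma>1.\end{cases}$$

Theorem 4, proved in Appendix E, fills the bands left by Theorem 1.

**Theorem 4.** *Let $h\in C^1[0,\infty)$ with $h(0)=0$. Suppose $h'$ is positive and nonincreasing, and $vh'(v)$ is nondecreasing. Then some shape of unimodal functions has $H_{\mathcal F}\asymp h(\log K)$, and some shape of monotone functions has $H_{\mathcal F}\asymp\log h(\log K)$.*

The admissible $h$ range from $\log(1+v)$ to $v$. In particular, $(\log K)^\alpha$ and $(\log\log K)^\alpha$ occur for every $\alpha\in(0,1]$. By Theorem 1, no tame shape has rate $K^\alpha$ with $0<\alpha<1$.

## 4 Minimax optimal algorithms

All our upper bounds use one outer algorithm, `Zoom`. It calls a local estimator assembled from three routines: `Scan`, `Cross` and `Refine`. In this section $\mathcal F$ is tame, with at most $m$ pieces. The guarantees are proved in Appendix A.

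### 4.1 Reduction to constant accuracy

In a *local problem of size $n$*, there is an unknown $f\in\mathcal F$ with $y_k=f(k/n)\in[-1,1]$ for $k=0,\dots,n$. No bound on $f$ is promised between the arms. A *query* at $k$ returns $y_k$ plus fresh centred $1$-sub-Gaussian noise. A *local estimator* outputs all the $y_k$ to within $1/16$, with probability at least $3/4$. Problems with a bounded number of arms are solved by querying each arm a bounded number of times.

**Algorithm `Zoom`.** Let $A_0$ be the set of all arms and $\varepsilon_j=2^{-j}$. In phase $j=0,\dots,J-1$:

1. Define a query as $(\bar Y-\tau)/\varepsilon_j$, where $\bar Y$ is the average of $4^j$ pulls.
2. On each maximal interval of $A_j$, run the local estimator $\lceil C_m(J-j)\rceil$ times and take coordinatewise medians. After rescaling, this gives a confidence interval of width $\varepsilon_j/8$ for each $\mu_k$, $k\in A_j$.
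3. Choose a sequence $g$ with at most $m$ monotone pieces that lies in all confidence intervals obtained so far. Stop if there is none.
4. Set $A_{j+1}=\{k:|g_k-\tau|\le\varepsilon_j/4\}$. Label each $k\in A_j\setminus A_{j+1}$ by the sign of $g_k-\tau$.

Arms left unlabelled at the end are labelled arbitrarily. Geometric phases, with higher confidence in the early ones, come from the algorithm `CTB` of Cheshire et al. (2020). They also appear in Carpentier et al. (2026).

**Proposition 1.** *If every local problem with at most $K$ arms has a local estimator making at most $C\,H(K)$ queries, then $H_{\mathcal F}\lesssim H(K)$.*

### 4.2 Routines on a list of arms

A *list* is an increasing sequence of arms of a local problem, relabelled $0,\dots,\ell$. Each routine takes a constant accuracy $\eta$ and succeeds with probability at least $1-p$, for any prescribed constant $p>0$. The $O(\cdot)$ notation hides $m,\eta,p$ and constants of the shape, and logarithms inside it are read as at least $1$. The query bounds hold on every run.

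**`Scan`** estimates one arm in each block of about $\sqrt\ell$ arms. It then finds and repairs the few blocks where this is not enough.

**Lemma 1.** *`Scan` estimates all of $y_0,\dots,y_\ell$ to within $\eta$, using $O(\ell+1)$ queries.*

**`Cross`** runs a binary search with backtracking and then applies `Scan` to the arms it has visited. The walk is that of Feige et al. (1994), used for monotone means by Karp and Kleinberg (2007) and Cheshire et al. (2020, 2021). Passing a short list of candidates to a second procedure appears in Gretta and Price (2023). Here the means need not be monotone.

**Lemma 2.** *Suppose $a<b$ and $y_a<t<y_b$. Using $O(\log\ell)$ queries, `Cross` finds $k\in[a,b-1]$ such that the segment between $y_k$ and $y_{k+1}$ meets $[t-3\eta,t+3\eta]$. The case $y_a>t>y_b$ is symmetric.*

**`Refine`** takes a rule assigning a grid $W(P)\supset P$ to each set $P$ of arms, with $|W(P)|=O(|P|\log\ell)$. Two consecutive points $a<b$ of $W(P)$ are *settled* if $b=a+1$ and $a,b\in P$. Starting from $P=\{0,\ell\}$, it repeats the following.

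1. Run `Scan` on $W(P)$, obtaining estimates $\hat y$.
2. Look for consecutive unsettled points $a<b$ with $|\hat y_a-\hat y_b|>9\eta$. Stop if there are none.
3. Choose $t\in\eta\mathbb Z$ between $\hat y_a$ and $\hat y_b$, at distance more than $4\eta$ from both. Run `Cross` on $(a,b,t)$ and add $k$ and $k+1$ to $P$.

Step 3 is allowed at most $m(2/\eta+1)$ times.

**Lemma 3.** *Using $O(\log\ell)$ queries, `Refine` returns $P$ and estimates on $W(P)$ accurate to within $\eta$, such that $|y_a-y_b|\le11\eta$ for all consecutive unsettled points of $W(P)$. If the list is within $\eta$ of a monotone sequence, the rule $W(P)=P$ estimates the whole list to within $14\eta$.*

### 4.3 Logarithmic grids

For an integer $M\ge12$ and $\{0,n\}\subset P\subset\{0,\dots,n\}$, let
$$W_M(P)=\{k\in\{0,\dots,n\}:\ 2^j\text{ divides }k\text{ and }\operatorname{dist}(k,P)\le M2^j\text{ for some }j\ge0\}.$$
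This Whitney-type grid has at most $(2M+1)|P|(1+\log_2n)$ points. For $P=\{0,n\}$ it is a finer version of the log-sets of Cheshire et al. (2020). For shapes without spikes we run `Refine` with the rule $W_M$, so that a new log-set grows around each crossing found.

**Lemma 4.** *Let $x$ be an arm outside $W_M(P)$, let $d=\operatorname{dist}(x,P)$, and let $I=[x-d/2,x+d/2]$. Then $I$ contains at most $2M+1$ points of $W_M(P)$, none of them in $P$. Every closed subinterval of $I$ of length $3d/M$ contains a point of $W_M(P)$.*

## Appendix A. Analysis of the algorithms

**Proof of Proposition 1.** Each $A_j$ is a union of at most $m$ intervals, because $g$ has at most $m$ monotone pieces.

The sets are nested. An arm removed in phase $i<j$ has a confidence interval of width $\varepsilon_i/8$ containing a point at distance more than $\varepsilon_i/4$ from $\tau$. So in phase $j$ it has $|g_k-\tau|>\varepsilon_i/8\ge\varepsilon_j/4$.

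Call a phase successful if all its confidence intervals contain the true means. If phases $0,\dots,j$ succeed, then $\mu$ is a valid choice in step 3, so $g$ exists. Moreover $|g_k-\mu_k|\le\varepsilon_j/8$ on $A_j$. Hence the new labels are correct, and $|\mu_k-\tau|\le3\varepsilon_j/8\le\varepsilon_{j+1}$ on $A_{j+1}$.

Suppose the phases before $j$ succeed. By zooming, $(\mu_k-\tau)/\varepsilon_j$ is a local problem on each interval of $A_j$. For large $C_m$, Hoeffding's inequality shows that, with probability at least $1-4^{j-J}$, a strict majority of the runs is accurate on every interval. Phase $j$ then succeeds.

If the first failure is in phase $j$, the regret is at most $\varepsilon_j$. Therefore
$$\mathbb ER_T\le2^{-J}+\sum_{j<J}4^{j-J}2^{-j}\le2^{1-J}.$$
The number of pulls is $O\big(H(K)\sum_{j<J}(J-j)4^j\big)=O(H(K)4^J)$. Take the largest $J\ge0$ that the budget allows. ∎

Each routine makes a bounded number of calls to other procedures. By a union bound, we may argue on the event that all these calls succeed.

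**Proof of Lemma 1.** We use Median Elimination (Even-Dar et al., 2006). Given $r$ Bernoulli arms, it makes $O(r\log(2/p))$ pulls and, with probability at least $1-p$, returns an arm whose mean is within $1/4$ of the largest.

Cut the list into $O(\sqrt\ell)$ blocks of $O(\sqrt\ell)$ consecutive arms. Estimate the first arm of every block to within $\eta$, using $O(\sqrt\ell\log\ell)$ queries in total, and use that estimate for the whole block. Call a block *bad* if $y$ oscillates by more than $\eta$ on it. The total variation of $y$ is at most $2m$, so at most $2m/\eta$ blocks are bad. On the other blocks the error is at most $2\eta$.

A *test* of arm $k$ averages enough queries, a constant number, to be within $\eta$ of $y_k$ with probability at least $3/4$. It returns $1$ if the average differs from the current estimate by more than $3\eta$, and $0$ otherwise. Its mean is at least $3/4$ if the current error exceeds $4\eta$, and at most $1/4$ if the error is at most $2\eta$.

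Repeat the following $\lceil2m/\eta\rceil$ times. Run Median Elimination on the tests, and re-estimate to within $\eta$ every arm in the block of the returned arm.

While some error exceeds $4\eta$, the returned arm has error above $2\eta$, so it lies in a bad block not yet repaired. Hence all final errors are at most $4\eta$. Each repetition costs $O(\ell)$ queries. Replace $\eta$ by $\eta/4$. ∎

**Proof of Lemma 2.**

*Step 1: the walk.* Form a tree with root $[a,b]$. A node $[l,r]$ with $r>l+1$ has children $[l,c]$ and $[c,r]$, where $c=\lfloor(l+r)/2\rfloor$. A node with $r=l+1$ has one child, a copy of itself. A node is *valid* if $y_l<t\le y_r$. The root is valid, and each valid node has exactly one valid child.

Walk for $L$ steps from the root. At each step, estimate $y_l,y_c,y_r$ with a constant number of queries, so that all three are within $\eta$ with probability at least $7/8$. Call the step *accurate* if they are. If the node appears invalid, move to its parent, or stay if it is the root. Otherwise move to the child that appears valid.

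By the Azuma–Hoeffding inequality, at most $L/4$ steps are inaccurate, except with probability $e^{-L/32}$. Take $L=O(\log\ell)$ large enough that this probability is small and $L/2\ge\lceil\log_2\ell\rceil$.

*Step 2: the visited arms.* Let $V$ be the set of queried arms, so $|V|\le3L$. Suppose no arm of $V$ has $|y_k-t|\le\eta$. Then accurate steps make only correct comparisons.

Let $\Phi$ be the number of valid nodes minus the number of invalid nodes on the path from the root to the current node. An accurate step appends a valid node or removes an invalid one, so it raises $\Phi$ by one. Any other step lowers $\Phi$ by at most one. At the end, $\Phi\ge1+L/2$.

The path therefore contains a valid node of depth at least $L/2$. This node is a pair $k,k+1\in V$ with $y_k<t-\eta$ and $y_{k+1}>t+\eta$.

*Step 3: selection.* Run `Scan` on $V$. If some estimate is within $2\eta$ of $t$, return that arm together with a neighbour in $[a,b]$. Otherwise Step 2 applies, and some adjacent pair has $\hat y_k<t-2\eta$ and $\hat y_{k+1}>t+2\eta$. Return any such pair. In both cases the conclusion holds. ∎

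**Proof of Lemma 3.** In step 3, $y_a$ and $y_b$ lie on opposite sides of $t$, at distance more than $3\eta$. So `Cross` applies, and $t\in\eta\mathbb Z\cap[-1,1]$.

Let $\tilde y$ be the linear interpolation of the list and let $E_t=\{z:|\tilde y(z)-t|\le3\eta\}$. This set has at most $m$ components. After each call to `Cross`, mark a point $z\in[k,k+1]\cap E_t$. Since $a,b\notin E_t$, the component of $z$ lies in $(a,b)$.

An earlier mark lies in some $[k',k'+1]$ with $k',k'+1\in P$. If it lay in $(a,b)$, then $(a,b)=(k',k'+1)$, because $a$ and $b$ are consecutive in $W(P)$. The pair would then be settled, which it is not.

So each call marks a new pair (level, component). There are at most $m(2/\eta+1)$ such pairs, and the routine stops in step 2. This gives the bounds $11\eta$ and $O(\log\ell)$.

For the last claim, let $k$ lie strictly between consecutive points $a<b$ of $P$. Approximate monotonicity gives $|y_k-y_a|\le|y_a-y_b|+2\eta\le13\eta$. Estimate $y_k$ by $\hat y_a$. ∎

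**Proof of Lemma 4.** We have $d>M$, and every point of $I$ is at distance between $d/2$ and $3d/2$ from $P$. Each grid point in $I$ is thus a multiple of the least $2^j\ge d/(2M)$ with $j\ge0$. This gives the first claim.

Conversely, let $2^j$ be the least power of two that is at least $3d/(2M)$. Then $2^j<3d/M$, and all its multiples in $I$ are grid points. ∎

## Appendix B. Proof of Theorem 1

We prove the lower bounds first and the upper bounds second.

**Lemma 5.** *Let $y^1,\dots,y^\kappa\in\mathcal S_K\cap[0,1]^K$.*

*(a) If $\max_ky^i_k=1$ for all $i$ and $\sum_i(y^i_k)^2\le A$ for all $k$, then $\bar R_T^*\ge c_A\min(1,\sqrt{\kappa/T})$.*

*(b) If $\|y^i-y^j\|_\infty\ge a>0$ for all $i\ne j$, then $\bar R^*_T\ge c_a\min(1,\sqrt{(1+\log\kappa)/T})$.*

*Proof.* We use Bernoulli arms. The expected regret of a fixed strategy is continuous in the means, so any vector of $\mathcal S_K\cap[1/4,3/4]^K$ may serve as a mean vector. In this range, $\mathrm{kl}(x,x')\le6(x-x')^2$.

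(a) Let $\varepsilon=c\min(1,\sqrt{\kappa/T})$ with $c$ small. Let $\mathbb P_0$ have all means equal to $\tau-\varepsilon$, and let $\mathbb P_i$ have means $\tau-\varepsilon+2\varepsilon y^i$. By the chain rule,
$$\frac1\kappa\sum_i\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le\frac{24AT\varepsilon^2}{\kappa}\le\frac12 .$$
Let $E$ be the event that all labels are $-1$. By Pinsker's inequality, $\mathbb P_0(E^c)+\mathbb P_i(E)\ge1/2$ for some $i$. Each of these two events incurs regret $\varepsilon$, so $\bar R_T^*\ge\varepsilon/4$.

(b) Part (a), applied to the single vector $\mathbf 1$, covers $\kappa<16$. For $\kappa\ge16$, let $B=\lceil2/a\rceil$ and $\varepsilon=c\min(1,\sqrt{\log\kappa/T})$. Draw $i$ uniformly. For each $t\in\{0,1/B,\dots,1\}$, run the strategy independently on the means $\tau+\varepsilon(y^i-t)$.

For $j\ne i$, some level $t$ lies between some $y^i_k$ and $y^j_k$, at distance at least $a/4$ from both. So there is at most one index under which all $B+1$ outputs have regret below $a\varepsilon/4$. If all the true regrets are that small, the outputs determine $i$.

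For small $c$, the pairwise divergences of the combined experiment are at most $6(B+1)T\varepsilon^2\le\frac14\log\kappa$. By Fano's inequality, recovery of $i$ fails with probability at least $1/2$. Hence $\bar R_T^*\ge a\varepsilon/(8(B+1))$. ∎

**Proposition 2.** *Every shape has $H_{\mathcal F}\gtrsim1$. Spikes imply $H_{\mathcal F}\gtrsim K$, and steps imply $H_{\mathcal F}\gtrsim\log K$.*

*Proof.* For the first claim, apply Lemma 5(a) to $\mathbf 1$. For the others, take $N=K$ in the definitions. By symmetry, assume the sign is positive. By zooming, any $K$ consecutive coordinates of the spike or step form a vector of $\mathcal S_K$. A spike gives all $K$ unit vectors, to which (a) applies. A step gives $K$ vectors at mutual distance $1$, to which (b) applies. ∎

**Proposition 3.** *A tame shape that is not equicontinuous has $H_{\mathcal F}\gtrsim\log\log\log K$.*

*Proof.*

*Step 1: variation near an endpoint.* Zooming gives $\omega(\delta\delta')\le\omega(\delta)\omega(\delta')$. Since $\omega$ is nondecreasing and does not tend to $0$, it equals $1$ everywhere. So there are arbitrarily short intervals $J$, and members $f$, with $\operatorname{osc}(f,J)>\frac12\operatorname{osc}f$.

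After reflecting $\mathcal F$ if necessary, arbitrarily short such $J$ have left endpoint $x_0\le1/2$. Zoom on $[x_0,x_0+1/2]$. For every $s\in(0,1/8]$ we obtain $f\in\mathcal F$ with $\operatorname{osc}(f,[0,s])>\frac12\operatorname{osc}f$.

*Step 2: variation between the scales $s^3$ and $s$.* Let $d_j=\operatorname{osc}(f,[s^{j+1},s^j])$. By continuity, $d_j\to0$ and
$$\sum_{j\ge1}d_j\ge\operatorname{osc}(f,[0,s])>d_0/2 .$$
Hence $d_i>d_{i-1}/3$ for some $i\ge1$. Let $j$ maximise $d_j$ over $j\ge i$. Then $d_j>0$, $d_{j+1}\le d_j$ and $d_{j-1}\le3d_j$, so $\operatorname{osc}(f,[s^{j+2},s^{j-1}])\le5d_j$.

Zoom on $[s^{j+2},s^{j-1}]$. The interval $[s^{j+1},s^j]$ is mapped into $[s^3,s]$. We obtain $g\in\mathcal F$ with values in $[0,1]$, and points
$$s^3\le u<v\le s\qquad\text{with}\qquad|g(u)-g(v)|\ge1/5 .$$

*Step 3: placing $u$ and $v$ on arms.* Let $n=K-1$ and suppose $s^3n\ge1$. Put
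$$r=\lceil2(v-u)n\rceil,\qquad \sigma=\frac{v-u}r\le\frac1{2n},\qquad a=\lfloor s^3n\rfloor .$$
The points $u+(k-a)\sigma$, for $0\le k\le n$, lie in $[0,1]$. So $y_k=g(u+(k-a)\sigma)$ defines a vector of $\mathcal S_K\cap[0,1]^K$, with
$$|y_a-y_{a+r}|\ge1/5,\qquad s^3n/2\le a<a+r\le3sn .$$

*Step 4: packing.* Apply this with $s_i=8^{-4^i}$, for all $i\ge0$ such that $s_i^3n\ge1$. For large $K$ this gives $L\ge c\log\log K$ vectors $y^i$. Their intervals $[a,a+r]$ are disjoint, because $3s_{i+1}<s_i^3/2$.

If $\|y^i-y^j\|_\infty\le1/20$, then $y^i$ varies by at least $1/10$ on the interval of $y^j$. The total variation of $y^i$ is at most $m$, so this happens for at most $10m$ indices $j$. A greedy choice gives at least $L/(10m)$ vectors at mutual distance more than $1/20$. Lemma 5(b) concludes, and Proposition 2 covers bounded $K$. ∎

**Proposition 4.** *Let $\mathcal F$ be tame. Then:*

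*(a) $H_{\mathcal F}\lesssim K$.*

*(b) If $\mathcal F$ is equicontinuous, $H_{\mathcal F}\lesssim1$.*

*(c) If $\mathcal F$ has no spikes, $H_{\mathcal F}\lesssim\log K$.*

*(d) If all members are monotone and $\mathcal F$ has no steps, $H_{\mathcal F}\lesssim\log\log K$.*

*Proof.* By Proposition 1, it suffices to build local estimators.

(a) Use `Scan`.

(b) We may assume $n$ is so large that $\omega(1/n)\le1/4$. Then $\operatorname{osc}f\le2+2\omega(1/n)\operatorname{osc}f$, so $\operatorname{osc}f\le4$. Choose $\delta$ with $4\omega(\delta)\le1/32$. Choose $O(1/\delta)$ arms such that every arm is within $\delta n$ of one of them, and estimate these to within $1/32$.

(c) Choose $N$ such that neither of $\pm(0^N,1,0^N)$ lies in the closed cone $\mathcal S_{2N+1}$. There is a constant $C_0$ such that $|z_N|\le C_0\max_{k\ne N}|z_k|$ for all $z\in\mathcal S_{2N+1}$. Otherwise, dividing by $|z_N|$ and taking a limit would give one of the two excluded vectors.

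Rescale the domain of $f$ to $[0,n]$. By zooming,
$$|f(x)-b|\le C_0\max_{1\le|j|\le N}|f(x+j\sigma)-b| \tag{1}$$
for all $b\in\mathbb R$ and $\sigma>0$ with $[x-N\sigma,x+N\sigma]\subset[0,n]$.

Run `Refine` with the rule $W_M$, where $M=48N^2m$. Take an arm $x\notin W_M(P)$, with $d$ and $I$ as in Lemma 4. The grid has at most $2M+1$ points in $I$, and no two of them are settled. By Lemma 3, their values differ by at most $22M\eta$. Let $b$ be one of these values.

The cells between consecutive grid points of $I$ have length at most $3d/M$ and cover $[x-d/4,x+d/4]$. The function $f$ is monotone on all but at most $m$ of these cells. On a cell where it is monotone, $|f-b|\le22M\eta$.

Consider the $\sigma\in(0,d/(4N)]$ for which some $x+j\sigma$, $1\le|j|\le N$, lies in an exceptional cell. Their Lebesgue measure is at most
$$2N\cdot m\cdot\frac{3d}M=\frac d{8N}.$$
So some $\sigma$ avoids all exceptional cells, and (1) gives $|y_x-b|\le22C_0M\eta$. Estimate $y_x$ by the estimate of $b$. Since $C_0$ and $M$ do not depend on $\eta$, a small constant $\eta$ gives accuracy $1/16$.

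(d) Choose $N\ge2$ such that neither of $\pm(0^N,1^N)$ lies in $\mathcal S_{2N}$. All vectors of this closed cone are monotone. So there is $\theta\in(0,1)$ with $|z_N-z_{N-1}|\le\theta|z_{2N-1}-z_0|$ for all $z\in\mathcal S_{2N}$, since otherwise a normalised limit would be a step.

Thus shrinking an interval about its centre by the factor $2N-1$ multiplies the oscillation by at most $\theta$. Work on the domain $[0,n]$, and note that $\operatorname{osc}f\le2$ by monotonicity. Iteration gives constants $C,\alpha>0$ with
$$\operatorname{osc}(f,[x-r,x+r])\le C(r/d)^\alpha\qquad\text{for }0<r\le d=\min(x,n-x).$$
By Lemma 4, the value at every arm is within $C(3/M)^\alpha$ of the value at the nearest point of $W_M(\{0,n\})$. Take $M$ large. This grid is a monotone list of $O(\log n)$ arms, and Lemma 3 estimates it with $O(\log\log n)$ queries. ∎

A shape of monotone functions has no spikes. Theorem 1 therefore follows from Propositions 2, 3 and 4.

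## Appendix C. Proof of Theorem 2

Let $\mathcal F$ be a three-point shape. The set $\Gamma_x$ depends only on $\lambda=(x_2-x_1)/(x_3-x_1)\in(0,1)$. We write it as $\Gamma_\lambda$ and call its elements *allowed*. The set $G_\lambda=\{\rho:(0,\rho,1)\in\Gamma_\lambda\}$ is closed. The triple $(0,\rho,1)$ is concave if $\rho\ge\lambda$, and nondecreasing if $0\le\rho\le1$.

A triple is a *peak* if $y_2>\max(y_1,y_3)$, and a *valley* if $y_2<\min(y_1,y_3)$. A continuous function with no valley is unimodal. One with neither a peak nor a valley is monotone.

### Step 1: one allowed triple forces an interval of them

**Lemma 6.** *Let $f\in\mathcal F$ satisfy $f(0)=0$, $f(1)=1$ and $f(\lambda)>\lambda$. Suppose $f$ is nondecreasing, or positive on $(0,1]$. Then $[\lambda,f(\lambda)]\subset G_\lambda$.*

*Proof.* Whenever $u<v$ and $f(u)<f(v)$,
$$\rho(u,v)=\frac{f(u+\lambda(v-u))-f(u)}{f(v)-f(u)}\in G_\lambda .$$
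Let $w$ maximise $f(x)-x/2$ on $[0,1]$. Then $w>0$, and $D(s):=f(w)-f(w-s)\ge s/2$ for $0<s\le w$.

Move $(u,v)$ from $(0,1)$ to $(0,w)$, and then let $u$ increase towards $w$. The denominator stays positive along this path. So the values of $\rho$ form an interval containing $f(\lambda)$.

Suppose $\rho(u,w)\ge\rho_0$ for all $u<w$, for some $\rho_0\in(\lambda,1)$. Then $D((1-\lambda)s)\le(1-\rho_0)D(s)$. Iterating gives $(1-\lambda)^jw/2\le(1-\rho_0)^jD(w)$ for all $j$, which is impossible. So the interval has infimum at most $\lambda$. Since $G_\lambda$ is closed, the lemma follows. ∎

**Lemma 7.** *If some member has a peak, all concave triples are allowed. If some member has a valley, all convex triples are allowed.*

*Proof.* Given a peak, zoom on the closure of the component of $\{f>\max(y_1,y_3)\}$ that contains $x_2$. We get a member $f$ with $f(0)=f(1)=0$ and $f>0$ in between.

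For $v<1$, the member $x\mapsto f(vx)/f(v)$ is positive on $(0,1]$. Its value at $\lambda$ tends to infinity as $v\to1$. By Lemma 6, $[\lambda,\infty)\subset G_\lambda$ for every $\lambda$.

This covers the concave triples with $y_1<y_3$. Reflection covers $y_1>y_3$, and closedness covers $y_1=y_3$. For valleys, apply the result to $-\mathcal F$. ∎

### Step 2: a missing class forces regularity

For $f\in\mathcal F$ and $c\in[0,1]$, consider the two conditions
$$|f(x')-f(x)|\le C\Big(\frac{x'-x}{x'}\Big)^{\alpha}\operatorname{osc}f\qquad(0\le x<x'\le c),\tag{L}$$
$$|f(x')-f(x)|\le C\Big(\frac{x'-x}{1-x}\Big)^{\alpha}\operatorname{osc}f\qquad(c\le x<x'\le1).\tag{R}$$

**Lemma 8.** *There are $C,\alpha>0$, depending only on $\mathcal F$, for which the following hold.*

| If $\mathcal F$ does not contain all | then |
|---|---|
| nondecreasing concave functions | (R) holds whenever $f$ is nondecreasing on $[c,1]$ |
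| nonincreasing convex functions | (R) holds whenever $f$ is nonincreasing on $[c,1]$ |
| nondecreasing convex functions | (L) holds whenever $f$ is nondecreasing on $[0,c]$ |
| nonincreasing concave functions | (L) holds whenever $f$ is nonincreasing on $[0,c]$ |

*Proof.* By symmetry it suffices to prove the first line. Consider the nondecreasing members with $f(0)=0$ and $f(1)=1$. If the supremum of $f(\lambda)$ over them were $1$ for every $\lambda$, Lemma 6 would give $[\lambda,1]\subset G_\lambda$ for every $\lambda$. All nondecreasing concave triples would then be allowed, contrary to the assumption.

So there are $\lambda,\theta\in(0,1)$ with $f(\lambda)\le\theta$ for all these members. We now iterate, as in the classical proof that quasisymmetric maps are Hölder continuous. If $f\in\mathcal F$ is nondecreasing on $[x,1]$, repeated zooming gives
$$f(x+\lambda^j(1-x))-f(x)\le\theta^j\,(f(1)-f(x)).$$
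By monotonicity, (R) follows with $C=1/\theta$ and $\alpha=\log\theta/\log\lambda$. ∎

### Step 3: regularity gives the double logarithm

**Proposition 5.** *Suppose there are $C,\alpha>0$ such that each $f\in\mathcal F$ has a point $c$ for which $f$ is monotone on $[0,c]$ and on $[c,1]$, and (L) and (R) hold. Then $H_{\mathcal F}\lesssim\log\log K$.*

*Proof.* The shape is tame, so we consider a local problem with $n$ large. Use (L) if $c\ge1/2$ and (R) otherwise. This shows that $f(c)$ is within $C(2/n)^\alpha\operatorname{osc}f\le\frac12\operatorname{osc}f$ of the value at some arm. The extremes of $f$ are among $f(0),f(c),f(1)$, so $\operatorname{osc}f\le4$.

Let $W=W_M(\{0,n\})$. By Lemma 4, (L) and (R), the value at an arm outside $W$ is within $8C(3/M)^\alpha$ of the value at the next point of $W$. For large $M$, it therefore suffices to estimate on $W$.

Choose $\delta<1/2$ with $4C\delta^\alpha\le\eta$. By (R), $f$ is within $\eta$ of the monotone function $f(\min(\cdot,c))$ on $[0,\delta]$. By (L), it is within $\eta$ of the monotone function $f(\max(\cdot,c))$ on $[1-\delta,1]$.

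Lemma 3 estimates these two parts of $W$ with $O(\log|W|)=O(\log\log n)$ queries. The remaining points of $W$ are at least $\delta n/M$ apart. There are thus $O(1)$ of them, and we query them directly. Take $\eta$ small and apply Proposition 1. ∎

### Step 4: the five cases

*Case 1.* Theorem 1 of Cheshire et al. (2020) states that the minimax regret over all problems with rewards in $[0,1]$ is of order $\sqrt{K\log K/T}$. We use it for $T\ge K\log K$. Smaller budgets follow because $\bar R_T^*$ is nonincreasing in $T$ and at most $1$.

Outside Case 1, Lemma 7 shows that peaks and valleys cannot both occur, since every triple is concave or convex. By symmetry, assume no member has a valley. All members are then unimodal, so $\mathcal F$ is tame.

*Case 2.* Here $\mathcal F$ has spikes, and Theorem 1 applies.

*Case 3.* Here $\mathcal F$ has steps, so Proposition 2 gives the lower bound. By Proposition 4(c), it remains to show that $\mathcal F$ has no spikes.

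Suppose it has. The spikes must be positive, since there are no valleys. For each $N\ge2$, take $f\in\mathcal F$ whose samples are within $1/4$ of $(0^N,1,0^N)$. This $f$ has a peak, so all concave triples are allowed.

A maximiser $c$ of $f$ lies within $1/(2N)$ of $1/2$, and $f(c)\ge3/4$. With $x=\frac12-\frac1{2N}$,
$$\frac{f(c)-f(x)}{\operatorname{osc}f}\ge\frac{f(c)-1/4}{f(c)+1/4}\ge\frac12,\qquad\frac{c-x}c\le\frac2{N-1}.$$
For large $N$ this violates (L). By Lemma 8, $\mathcal F$ contains all nondecreasing convex functions. By the mirror argument, it contains all nonincreasing convex functions.

Every triple that is not a valley is concave, or is monotone and convex. So $\mathcal F$ contains all unimodal functions, which puts it in Case 2. This is a contradiction.

*Case 4.* Up to symmetries, $\mathcal S_K$ contains the vectors $(\min(k/2^i,1))_k$ for $1\le 2^i\le K-1$. They are at mutual distance at least $1/2$, so Lemma 5(b) gives the lower bound.

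Since we are not in Case 3, for each direction of monotonicity $\mathcal F$ fails to contain either all the concave or all the convex functions of that direction.

- If no member has a peak, all members are monotone. By Lemma 8, each satisfies (L) with $c=1$ or (R) with $c=0$.
- If some member has a peak, $\mathcal F$ contains all concave functions, so both monotone convex classes are missing. By Lemma 8, each member satisfies (L) and (R), with $c$ a maximiser.

In both situations Proposition 5 gives the upper bound.

*Case 5.* By Lemma 7, all members are monotone. By Lemma 8, each satisfies both (L) and (R) on all of $[0,1]$. Since $\max(x',1-x)\ge1/2$, we get $\omega(\delta)\le C(2\delta)^\alpha$. Theorem 1 gives $H_{\mathcal F}\asymp1$. ∎

## Appendix D. Proof of Theorem 3

The following lemma is also used in Appendix E.

**Lemma 9.** *Let $\mathcal F$ be tame and let $h$ be increasing with $h(0)=0$. Suppose there are constants $C$ and $k_0\ge1$ such that every local problem of size $n\ge3k_0$ satisfies*
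$$|y_k-y_l|\le C\,|h(\log(n/k))-h(\log(n/l))|\qquad(k,l\ge k_0).$$
*Then $H_{\mathcal F}\lesssim h(\log K)$. If all members are monotone, then $H_{\mathcal F}\lesssim\log h(\log K)$.*

*Proof.* Query the arms below $k_0$ directly. Group the others by the integer part of $32C\,h(\log(n/k))$, and keep one arm from each group. Values within a group differ by at most $1/32$, and there are $O(1+h(\log n))$ groups. Estimate the kept arms to within $1/32$ by Lemma 1, or by Lemma 3 in the monotone case. Apply Proposition 1. ∎

**Step 1: $\mathcal L$ is a four-point shape.** Let $\Gamma_x$ be the closure of
$$\{(a\log(x_i+c)+b)_{i\le4}:\ a\ge0,\ b\in\mathbb R,\ c>-x_1\}.$$
These sets have the required invariances. Normalise $y_1=0$ and $y_4=1$, and let $c\to\infty$ or $c\to-x_1$. This shows that the closure adds exactly the nondecreasing affine quadruples and those with $y_1<y_2=y_3=y_4$. In particular, all members of $\mathcal L$ obey the constraint.

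Conversely, let $f$ be continuous, nonconstant, and obey the constraint. It is nondecreasing, so there is $z$ with $f(0)<f(z)<f(1)$. For any other $x\in(0,1)$, $f$ takes at least three values on $\{0,z,x,1\}$. It therefore agrees on these four points with a curve of $\mathcal L$.

The derivative of the difference of two curves of $\mathcal L$ either vanishes identically or has at most one zero. By Rolle's theorem, the curve is determined by its values at $0,z,1$. It does not depend on $x$, and so $f\in\mathcal L$.

**Step 2: $\mathcal R_\gamma$ is a shape.** Let $f\in\mathcal R_\gamma$ and $g(x)=f(u+sx)$, with $u\ge0$, $s>0$ and $u+s\le1$. Since $f''\le0$,
$$-xg''(x)\le-s(u+sx)f''(u+sx)\le\gamma g'(x).$$
Note also that $\mathcal L\subset\mathcal R_1$, and that $x^\gamma f'(x)$ is nondecreasing for $f\in\mathcal R_\gamma$.

**Step 3: $\gamma<1$.** We have $f'(\delta x)\le\delta^{-\gamma}f'(x)$. Integrating gives $f(\delta)-f(0)\le\delta^{1-\gamma}(f(1)-f(0))$. By concavity, $\omega(\delta)\le\delta^{1-\gamma}$, and Theorem 1 applies.

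**Step 4: $\gamma>1$.** For $1\le2^i\le K-1$, the vectors $\big(1-(1+k/2^i)^{1-\gamma}\big)_k$ lie in $\mathcal S_K\cap[0,1]^K$. Those with indices $i<j$ differ at $k=2^i$ by at least $(3/2)^{1-\gamma}-2^{1-\gamma}>0$. Lemma 5(b) gives the lower bound. The upper bound is that of the concave shape in Theorem 2.

**Step 5: $\gamma=1$ and $\mathcal L$.** Letting $c\to0$ in $\log(x+c)$ shows that $\mathcal L$ is not equicontinuous. Proposition 3 gives the lower bound for $\mathcal L$, and hence for $\mathcal R_1$.

In a local problem for $\mathcal R_1$ we have $\operatorname{osc}f\le2$. Put $G(v)=f(e^{-v})$. With $x=e^{-v}$, the quantity $|G'(v)|=xf'(x)$ is nonincreasing in $v$, so it is at most $2/v$. By concavity it is also at most $f(x)-f(0)\le2$. Therefore $|G'(v)|\le4/(1+v)$.

Lemma 9, with $h(v)=\log(1+v)$ and $k_0=1$, gives the upper bound $\log\log\log K$ for $\mathcal R_1$, and hence for $\mathcal L$. ∎

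## Appendix E. Proof of Theorem 4

The assumptions on $h$ give, for some $c>0$ and all $v\ge0$,
$$h'(v)\ge\frac{h'(1)}{1+v},\qquad h'(v+1)\ge c\,h'(v). \tag{2}$$
For the second bound, use the monotonicity of $vh'(v)$ when $v\ge1$, and $h'(v+1)/h'(v)\ge h'(2)/h'(0)$ when $v\le1$. In particular, $h(v)\to\infty$.

**Step 1: construction.** For $t\in\mathbb R$, let
$$\psi_t(z)=e^{-|z-t|}\quad\text{(unimodal case)},\qquad\psi_t(z)=\frac12\int_{-\infty}^ze^{-|s-t|}\,ds\quad\text{(monotone case)}.$$
Set $f_t(x)=\psi_t(h(\log(1/x)))$, extended continuously to $x=0$. Let $\mathcal F$ be the set of all zooms of the $f_t$. Zooms compose, so $\mathcal F$ is a shape. Its members are unimodal in the first case and monotone in the second.

**Step 2: lower bound.** Let $n=K-1$. The numbers $h(\log(n/k))$, for $1\le k\le n$, descend from $h(\log n)$ to $0$ in steps of at most $h'(0)$. Select $\kappa\gtrsim h(\log K)$ of them at mutual distance at least $1$. For each selected $t$, let $y^t_k=f_t(k/n)$.

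In the unimodal case, $\max_ky^t_k=1$ and $\sum_t(y_k^t)^2\le2/(1-e^{-2})$, so Lemma 5(a) applies. In the monotone case, $|\psi_t(t)-\psi_{t'}(t)|\ge(1-e^{-1})/2$ for selected $t\ne t'$, so Lemma 5(b) applies.

**Step 3: a derivative bound for every zoom.** Let $f\in\mathcal F$, $G(v)=f(e^{-v})$ and $V\ge1$. We claim that
$$|G'(v)|\le C\,h'(v)\operatorname{osc}(G,[0,V])\qquad\text{for almost all }v\in[0,V], \tag{3}$$
with $C$ depending only on $h$.

We may assume $f(x)=f_t(u+sx)$ with $u\ge0$, $s>0$ and $u+s\le1$. Then $G=\psi_t\circ Z$, where $Z=h\circ U$ and $U(v)=-\log(u+se^{-v})$. The function $U$ is nonnegative and concave, with $0<U'\le1$ and $U'(1)\ge U'(0)/e$. So $Z$ is increasing and concave. Put $D=Z(V)-Z(0)$.

First, $U(v)\ge vU'(v)$. The monotonicity of $h'(v)$ and of $vh'(v)$ then gives
$$Z'(v)\le h'(vU'(v))\,U'(v)\le h'(v).$$

Second, concavity gives $Z'(v)\le D/v$ on $(0,V]$. By (2), $Z'(0)\le(e/c)Z'(1)\le(e/c)D$. Hence $Z'(v)\le C'D/(1+v)\le C''D\,h'(v)$. Together, the two bounds give
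$$Z'(v)\le C'''\min(1,D)\,h'(v).$$

Finally, $|\psi_t'|$ changes by a factor of at most $e$ over a unit distance, and $\psi_t$ has at most two monotone pieces. So
$$\operatorname{osc}(G,[0,V])\ge\frac{\min(1,D)}{2e}\sup_{[Z(0),Z(V)]}|\psi_t'| .$$
The chain rule now proves (3).

**Step 4: upper bound.** Fix an integer $k_0\ge\max(1,4Ch'(0))$, and consider a local problem of size $n\ge3k_0$. Let $V=\log(n/k_0)$ and $\Omega=\operatorname{osc}(G,[0,V])$.

Consecutive arms $k\ge k_0$ are at most $1/k_0$ apart in the variable $v$. By (3), $G$ varies by at most $\Omega/4$ between them. So $\Omega\le2+\Omega/2$, that is, $\Omega\le4$.

Integrating (3) gives the hypothesis of Lemma 9. Hence $H_{\mathcal F}\lesssim h(\log K)$ in the unimodal case and $H_{\mathcal F}\lesssim\log h(\log K)$ in the monotone case. These match the bounds of Step 2. ∎
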